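# Optimal windows for nonnegative compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

B. Matei and Y. Meyer proved that the Fourier coefficients on a simple quasicrystal of density $2\alpha$ determine, among nonnegative functions, every nonnegative function whose closed support has measure less than $\alpha$. We ask which other model sets do as well. For compact symmetric windows in a compact metrizable abelian group with finitely many connected components, there are none: the window must be an arc pulled back by one character, up to a null set. Examples in dimension one show that this rigidity fails for general sets of frequencies.

## 1. Introduction

We start from a classical fact about finite signals. A nonnegative vector on $\mathbb Z/N\mathbb Z$ with at most $q$ nonzero entries is determined, among nonnegative vectors, by its Fourier coefficients of orders $-q,\dots,q$. This goes back to Carathéodory. As D. Donoho and J. Tanner explained in [6], it expresses the neighborliness of cyclic polytopes.

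B. Matei and Y. Meyer found a continuous counterpart in [12]. We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi it)$, and $\|t\|$ is the distance from $t$ to $\mathbb Z$.

**Definition 1.1.** *Let $\Lambda=-\Lambda\subset\mathbb Z^d$. The recovery threshold $\beta(\Lambda)$ is the supremum of the numbers $\beta\in[0,1]$ with the following property. If $F\in L^2(\mathbb T^d)$ is nonnegative and vanishes outside a compact set of measure less than $\beta$, if $u\in L^1(\mathbb T^d)$ is nonnegative, and if $\hat u=\hat F$ on $\Lambda$, then $u=F$.*

When $0\in\Lambda$, this property says that $L^1$ minimization recovers $F$ (see [12, Section 5]). Call $\gamma\in\mathbb T^d$ *totally irrational* if $k\cdot\gamma\ne0$ in $\mathbb T$ for every nonzero $k\in\mathbb Z^d$. For such a $\gamma$ and $0<\alpha<1/2$, the simple quasicrystal

$$\Lambda_\alpha(\gamma)=\{k\in\mathbb Z^d;\ \|k\cdot\gamma\|\le\alpha\}$$

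has uniform density $2\alpha$. Theorem 1.1 (c) and Lemma 6.3 of [12] give

$$\beta(\Lambda_\alpha(\gamma))=\alpha. \tag{1.1}$$

They are stated for $d=2$ and $\gamma=(\sqrt2,\sqrt3)$, and the authors point out that neither choice matters.

The frequencies in (1.1) are selected by an arc. Does the window have to be an arc? There are two reasons to expect a negative answer. In T. Tao's uncertainty principle [17], which motivated [12], only the number of frequencies counts. Moreover cyclic polytopes are far from being the only neighborly ones [16]. We show that the arc is nevertheless forced.

**Definition 1.2.** *Let $G$ be a compact metrizable abelian group, let $\iota:\mathbb Z^d\to G$ be a homomorphism with dense range, and let $W=-W$ be a compact subset of $G$. The model set with window $W$ is $\Lambda_W=\iota^{-1}(W)$.*

Haar measures of compact groups have mass $1$, and characters take their values in $\mathbb T$. The upper uniform density of $\Lambda_W$ is at most the measure $|W|$. If $\partial W$ is a null set, which we do not assume, then $\Lambda_W$ has uniform density $|W|$. For a closed subgroup $N$, we denote by $|W|_{g+N}$ the Haar measure in $N$ of $N\cap(W-g)$.

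Let $G^0$ be the connected component of $0$. We will use the condition

$$g\mapsto |W|_{g+G^0}\ \text{ is continuous on } G. \tag{1.2}$$

It holds for every window when $G$ has finitely many components. This covers all connected groups, and all groups $\mathbb T^m\times Q$ with $Q$ finite.

**Theorem 1.1.** *Let $\Lambda_W$ be a model set with $|W|=2\alpha$, where $0<\alpha<1/2$.*

(a) *We have $\beta(\Lambda_W)\le\alpha$.*

(b) *Assume (1.2). Then $\beta(\Lambda_W)=\alpha$ if and only if $G$ has a character $\chi$ such that $W$ is the union of $\{g;\ \|\chi(g)\|\le\alpha\}$ and a null set, and $\chi(\iota k)=k\cdot\gamma$ with $\gamma$ totally irrational. In that case $\Lambda_W$ is the union of $\Lambda_\alpha(\gamma)$ and a set of uniform density zero.*

The substance of the theorem is the "only if" part of (b). It applies to a union of two arcs, to a ball in $\mathbb T^m$, to a fat Cantor set, and to windows arbitrarily close to an arc. Some structural hypothesis on the frequencies is needed, as our second result shows.

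**Theorem 1.2.** *Let $d=1$ and let $q\ge3$ be an integer.*

(a) *There is a symmetric set $\Lambda$ of uniform density $2/q$, with $\beta(\Lambda)=1/q$, which contains no simple quasicrystal $\Lambda_\alpha(\gamma)$.*

(b) *There is a symmetric set $\Lambda$ of natural density $1/q$ with $\beta(\Lambda)\ge1/q$.*

Let us compare this with earlier work. The sampling theorem of [12] was extended to Euclidean space in [13] and to locally compact groups in [1] and [15]. The last paper also treats general windows, far from the critical density. S. Grepstad and N. Lev studied the critical density [8]. S. Bertolini, E. Florit-Simon, L. Liehr and M. Taylor recently obtained uniqueness for measurable supports [2]. These results do not involve positivity.

Our problem amounts to asking how rarely a function with a prescribed spectral gap can be negative. It is thus related to the Sturm–Hurwitz theory (see [7] and [11]). The answer resembles the case of equality in M. Kneser's inequality for sumsets [9]. From that subject we borrow the strategy of deforming an extremal set into other extremal sets (see [5]). We know of no earlier converse to (1.1).

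The paper is organized as follows. Section 2 transfers the problem to the group $G$. In Section 3, Tao's theorem shows that an optimal window has almost its share of each coset of a suitable subgroup of prime order. This alone does not force an arc. In Section 4 we prove that optimality survives a small dilation of the window. The two facts are combined in Section 5, where they produce exact tilings and then the character $\chi$. Section 6 contains the counterexamples.

## 2. Recovery and the sign of stationary signals

Let $h\neq0$ be a real continuous function with $\hat h=0$ on $\Lambda$. Its positive and negative parts have the same coefficients on $\Lambda$. Therefore

$$\beta(\Lambda)\le\big|\overline{\{h<0\}}\big|. \tag{2.1}$$

We denote the upper uniform density of $Z\subset\mathbb Z$ by $D^+(Z)$.

**Lemma 2.1.** *Let $\Lambda$ be symmetric, let $k_0,k\in\mathbb Z^d$ with $k\ne0$, and put $Z=\{j;\ k_0+jk\in\Lambda\}$. If $D^+(Z)<1$, then $\beta(\Lambda)\le D^+(Z)/2$.*

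To prove it, fix $\theta\in(D^+(Z),1)$, $j_0\notin Z$ and $\varepsilon>0$. By Beurling's theorem ([4], see [12, Theorem 5.2]), the exponentials with frequencies in $Z\cup\{j_0\}$ form a Riesz sequence on every arc longer than $D^+(Z)$. After a regularization we obtain a continuous $w_1\ne0$, supported by an arc shorter than $\theta$, with $\hat w_1=0$ on $Z$.

Put $O=\{w_1\ne0\}$. For small $\delta$, the set $O'=O+(-\delta,\delta)$ is a finite union of arcs and $|O'|<\theta$. Finitely many translates $O+t_i$, $|t_i|<\delta$, cover $O'$ up to measure $\varepsilon$. For almost every choice of coefficients, $w=\sum c_iw_1(\cdot-t_i)$ is nonzero almost everywhere on these translates. Set
$$h_\phi(x)=\Re\big(e(\phi+k_0\cdot x)\,w(k\cdot x)\big),\qquad \phi\in\mathbb T.$$
Then $\hat h_\phi=0$ on $\Lambda$, and $h_\phi\neq0$ for almost every $\phi$. The closure of $\{h_\phi<0\}$ lies in $\{h_\phi\le0\}\cap\{k\cdot x\in\overline{O'}\}$. The measure of this set, averaged over $\phi$, is at most $\theta/2+\varepsilon$. The lemma follows from (2.1).

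We apply it to $\Lambda_W$ with $|W|<1$. If $V$ is compact and $N$ is a closed subgroup, then $g\mapsto|V|_{g+N}$ is upper semicontinuous and has mean $|V|$. Let $N_k$ be the closure of $\mathbb Z\,\iota(k)$. Uniform equidistribution in $N_k$ gives $D^+(Z)\le|W|_{\iota(k_0)+N_k}$. Hence $|W|_{g+N_k}\ge\min(1,2\beta(\Lambda_W))$ for a dense set of $g$, and so for every $g$. As the mean is less than $1$, we obtain

$$|W|_{g+N_k}\ge2\beta(\Lambda_W),\qquad g\in G,\ k\ne0. \tag{2.2}$$

Integrating in $g$ proves (a) in Theorem 1.1.

We now attach a threshold to the window itself. Let $\Gamma$ be the dual group of $G$. A *signal* is a function $u\in L^2(\Omega,\mathbb P)$, where $\Gamma$ acts on the probability space $\Omega$ by measure preserving maps $T_\chi$. Its spectral measure $\mu_u$ is defined by
$$\langle u\circ T_\chi,u\rangle=\int_G e(\chi(g))\,d\mu_u(g).$$
For a bounded Borel function $\Phi$ on $G$, the spectral theorem defines a signal $\Phi(T)u$ with spectral measure $|\Phi|^2\mu_u$. The spectral measure of a product of independent signals is the convolution of their spectral measures.

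**Definition 2.1.** *Let $V\subset G$ be a symmetric Borel set. A signal $u$ avoids $V$ if $\mu_u$ is absolutely continuous and $\mu_u(V)=0$. We put*
$$b(V)=\inf\{\mathbb P(u\le0);\ u \text{ is a real signal which avoids } V\}.$$

On a given space, the signals avoiding $V$ form a closed subspace which is stable under conjugation. The number $b(V)$ increases with $V$ and ignores null sets. We will often use the fact that $\limsup\mathbb P(u_n\le0)\le\mathbb P(u\le0)$ when $u_n\to u$ in $L^2$.

**Lemma 2.2.**

(a) *If $|V_n\setminus V|\to0$, then $\limsup b(V_n)\le b(V)$.*

(b) *If $\pi:G\to G'$ is a continuous homomorphism onto an infinite compact group, then $b(\pi^{-1}V')\le b(V')$.*

(c) *For every $\varepsilon>0$ there is a real signal $\rho$ with $\mathbb P(\rho\le0)<\varepsilon$, whose spectral measure is absolutely continuous and is carried by any prescribed neighborhood of $0$.*

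For (a), if $u$ avoids $V$, then $\mathbf 1_{G\setminus V_n}(T)u$ avoids $V_n$ and tends to $u$.

For (b), a signal avoiding $V'$ has mean zero and defines a stationary process on the subgroup $\widehat{G'}$ of $\Gamma$. Place independent copies of this process on the cosets of that subgroup. The spectral density of the resulting process is the original density composed with $\pi$.

For (c), let $\xi$ be a real Gaussian signal whose spectral measure is the normalized Haar measure on a small symmetric neighborhood $O$ of $0$. Put $\rho=1-\xi^{2n}/\mathbb E\xi^{2n}$. Then $\mathbb P(\rho\le0)\to0$ as $n\to\infty$, independently of $O$. By the Hermite expansion, $\mu_\rho$ is a combination of the convolution powers $\mu_\xi^{*j}$, $1\le j\le2n$. It remains to choose $n$ first and $O$ afterwards.

**Proposition 2.1.** *Every model set satisfies $\beta(\Lambda_W)\le b(W)$.*

Let $b(W)<\theta<1$ and let $u$ be a real signal avoiding $W$ with $\mathbb P(u\le0)<\theta$. Choose an even function $\Phi=\sum_\chi\phi(\chi)e(\chi)$ with $\phi\in l^1(\Gamma)$ and $0\le\Phi\le1$, which vanishes on $W$ and equals $1$ on a large compact subset of $G\setminus W$. Then $\Phi(T)u$ is close to $u$. So there are a bounded truncation $u'$ of $u$ and a number $t>0$ with $\mathbb P(\Phi(T)u'\le3t)<\theta$. Fix a finite set $E\subset\Gamma$ such that $\|u'\|_\infty\sum_{\chi\notin E}|\phi(\chi)|<t$.

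The relation $\chi(\iota k)=k\cdot x_\chi$ defines an embedding $\chi\mapsto x_\chi$ of $\Gamma$ in $\mathbb T^d$. The group generated by $E$ is the product of some $\mathbb Z^r$ and a finite group, and it acts freely on $\mathbb T^d$ by translations. Let $R$ be the product of a large cube and this finite group. Rokhlin's lemma [14] provides a set $A$ whose translates $A+x_\chi$, $\chi\in R$, are disjoint and fill $\mathbb T^d$ up to an arbitrarily small measure.

Realize the random vector $(u'\circ T_\chi)_{\chi\in R}$ as functions $(U_\chi)$ on $A$ with its normalized measure. Put $U(x+x_\chi)=U_\chi(x)$ for $x\in A$, and $U=0$ elsewhere. The law of $(U(\cdot+x_\chi))_{\chi\in E}$ is then as close as we wish, in total variation, to that of $(u'\circ T_\chi)_{\chi\in E}$. Hence the real function
$$h=\sum_{\chi\in\Gamma}\phi(\chi)\,U(\cdot+x_\chi)$$
satisfies $|\{h\le t\}|<\theta$. Moreover $\hat h(k)=\hat U(k)\Phi(\iota k)=0$ on $\Lambda_W$. Applying (2.1) to a Fejér mean of $h$ of high order ends the proof.

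A compact symmetric subset of $G$ will be called *proper* if it contains no connected component of $G$. Sections 3 to 5 are devoted to the following theorem.

**Theorem 2.1.** *Let $G$ be as in Definition 1.2. Let $W$ be proper, with $|W|=2\alpha>0$ and $|W|_{G^0}<4\alpha$. If $b(W)\ge\alpha$, then $W$ coincides almost everywhere with $\{\|\chi\|\le\alpha\}$ for a character $\chi$ of infinite order.*

Let us deduce (b) in Theorem 1.1. The "if" part follows from (1.1) and (a). Conversely, assume $\beta(\Lambda_W)=\alpha$. Every open subgroup $U$ contains some $N_k$, so (2.2) gives $|W|_{g+U}\ge2\alpha$ for every $g$. Equality holds because the mean is $2\alpha$. Letting $U$ decrease to $G^0$ and using (1.2), we find $|W|_{g+G^0}=2\alpha$ for every $g$. By Proposition 2.1, Theorem 2.1 applies. Since $W$ is closed and $\chi$ is an open map, $W$ contains $\{\|\chi\|\le\alpha\}$.

Write $\chi(\iota k)=k\cdot\gamma$. If $k\cdot\gamma=0$ for some $k\ne0$, then $N_k\subset\ker\chi$. Some coset of $N_k$ in $\{\|\chi\|>\alpha\}$ then meets $W$ in a null set, which contradicts (2.2). Thus $\gamma$ is totally irrational. Comparing densities gives the last assertion of Theorem 1.1.

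From now on we assume $G^0\ne\{0\}$, which is implied by the hypotheses of Theorem 2.1.

## 3. Two consequences of Tao's theorem

We use both halves of the following result [17].

**Theorem 3.1 (Tao).** *Let $p$ be prime. Every nonzero $f$ on $\mathbb Z/p\mathbb Z$ satisfies $\#\operatorname{supp}f+\#\operatorname{supp}\hat f\ge p+1$. Conversely, if $\#S+\#A\ge p+1$, there is an $f$ with $\operatorname{supp}f=S$ and $\operatorname{supp}\hat f=A$.*

**Lemma 3.1.** *Let $Q$ be a finite abelian group, let $c>0$ and let $H=\mathbb Z/p\mathbb Z\times Q$. Let $\Sigma\subset H$ be symmetric, with at most $(1-c)p$ points in each coset of $\mathbb Z/p\mathbb Z$. Then there is a real function $h$ on $\hat H$, with spectrum disjoint from $\Sigma$, such that*
$$\#\{h\le0\}\le\tfrac12\#\Sigma+C(c,Q)\log p.$$

Let $E$ be the space of real functions with spectrum disjoint from $\Sigma$. Its codimension is $\#\Sigma$. A nonzero element of $E^\perp$ has its spectrum in $\Sigma$. Taking its Fourier transform in the variable of $\hat Q$ and applying Theorem 3.1 to a nonzero component, we see that its support has at least $cp+1$ points.

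Choose $I\subset\hat H$ with $\#I=\#\Sigma$ such that the elements of $E$ can be prescribed freely outside $I$. For $y\notin I$, let $h_y\in E$ equal $\delta_y$ outside $I$. For $x\in I$, the function $\delta_x-\sum_yh_y(x)\delta_y$ belongs to $E^\perp$. Hence $h_y(x)\ne0$ for at least $cp$ values of $y$, out of at most $p\,\#Q$. A random choice therefore gives a set $J$ of at most $C\log p$ values of $y$ such that each $x\in I$ has $h_y(x)\ne0$ for some $y\in J$.

A generic combination $h'$ of these $h_y$ has support exactly $I\cup J$. Changing its sign if necessary, we may assume that it is positive on at least half of $I\cup J$. For small $\varepsilon>0$, the function $h=h'+\varepsilon\sum_{y\notin I}h_y$ proves the lemma.

Let $H$ be a finite subgroup of $G$. Then $\Gamma$ acts on $\hat H$ by translations, and a function $h$ on $\hat H$ is a signal whose spectral measure is carried by its spectrum. Suppose this spectrum misses a compact set $V$. Taking $\rho$ from Lemma 2.2 (c), independent of $h$, we can arrange that

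$$\rho h \text{ avoids } V,\ \text{ with } \mathbb P(\rho\le0) \text{ as small as we wish.} \tag{3.1}$$

We will also need two kinds of approximation. In $\mathbb T^m$, let $L^{(n)}$ be the circle parametrized by $v_n(t)=t\,(1,n,\dots,n^{m-1})$. For a circle subgroup $L$, let $L_p$ be its subgroup of order $p$. Weak convergence of Haar measures gives, for compact $V$,

$$\limsup_{n\to\infty}|V|_{g+L^{(n)}}\le|V|_{g+\mathbb T^m},\qquad\limsup_{p\to\infty}|V|_{g+L_p}\le|V|_{g+L}. \tag{3.2}$$

Next, exhaust $\Gamma$ by an increasing sequence of infinite finitely generated subgroups. Their annihilators $N$ decrease to $\{0\}$, and we call them *small subgroups*. Each $G/N$ has the form $\mathbb T^m\times Q$ with $m\geq 1$ and $Q$ finite. If $V$ is compact, the sets $V+N$ decrease to $V$. If $V$ is proper, the compact sets $\{g;\ g+G^0\subset V+N\}$ have empty intersection. So $V+N$ and its image in $G/N$ are eventually proper.

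**Proposition 3.1.** *Every proper set $V$ satisfies $b(V)\le|V|/2$.*

By the preceding remarks and Lemma 2.2 (b), we may assume $G=\mathbb T^m\times Q$. Each component meets $V$ in relative measure less than $1$. We apply Lemma 3.1 to $H=L^{(n)}_p\times Q$ and $\Sigma=V\cap H$, with $n$ large and then $p$ large. By (3.2) its hypothesis holds with a fixed $c$, and $\#\Sigma/\#H\le|V|+o(1)$. The result follows from (3.1).

The next proposition is the source of the rigidity. A single deficient coset allows us to hide the negative set of one signal inside the short support of another.

**Proposition 3.2.** *Let $L\subset G$ be a circle subgroup and let $V_1$ be a compact symmetric set with $|V_1|_L<\min(1,4\alpha)$. There is a $p_0$ with the following property. If $V\subset V_1$ is a symmetric Borel set with $|V|\ge2\alpha$ and $b(V)\ge|V|/2$, then for every prime $p\ge p_0$,*

$$\#\big(V\cap(g+L_p)\big)\ge p|V|-1\quad\text{for almost every } g\in G. \tag{3.3}$$

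By (3.2) and Lemma 3.1, for $p\ge p_0$ there is a real $h$ on $\widehat{L_p}$ whose spectrum misses $V_1$ and for which $X=\{h\le0\}$ has fewer than $2\alpha p$ points.

Suppose that (3.3) fails. Then there are a set $A\subset L_p$ and a set $D\subset G$ of positive measure such that $D+A$ misses $V$ and $p-\#A+1<p|V|$. Choose $S\supset X$ with
$$\#S=\max(\#X,\ p-\#A+1)<p|V|.$$
Theorem 3.1 gives a function $w$ on $\widehat{L_p}$ with support exactly $S$ and spectrum $A$. Let $\xi$ be an independent, circularly symmetric, complex Gaussian signal with spectral measure $\mathbf 1_D\,dg$. With $\rho$ as in (3.1), the signal
$$u=\Re(\xi w)+\varepsilon\rho h$$
avoids $V$. Outside $S$ it has the sign of $\rho$. At each point of $S$, the probability that $u\le0$ tends to $1/2$ as $\varepsilon\to0$. Therefore $b(V)\le\#S/(2p)<|V|/2$, a contradiction.

## 4. Deforming an extremal window

Multiplication by a positive weight preserves signs but changes spectra. We compute this change for the weight $\exp(2\pi Y\|x\|)$ on $\mathbb T$. The relevant kernel is
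$$K_Y(t)=\frac1{4Y\cosh(\pi t/2Y)},\qquad\int_{\mathbb R}K_Y=\frac12.$$

**Lemma 4.1.** *Let $0<s<s'<1/2$ and let $\psi\in L^2(\mathbb T)$ vanish on $\{\|x\|<s'\}$. For every $Y\geq 1$ and every $Z\subset\mathbb Z$ with $\sum_{j\in Z}K_Y(j)\le s$, there is a $\varphi_Z\in L^2(\mathbb T)$, depending measurably on $Z$, such that*
$$\hat\varphi_Z=0\ \text{ on } Z,\qquad\big\|e^{2\pi Y\|x\|}\varphi_Z-\psi\big\|_2\le\varepsilon(Y).$$
*Here $\varepsilon(Y)$ does not depend on $Z$ and tends to $0$ as $Y\to\infty$.*

By linearity and reflection, we may view $\psi$ as a function on $\mathbb R$ supported by $[s',1/2]$. Consider the Blaschke product for the strip $|\Im\zeta|\le Y$,
$$B(\zeta)=\prod_{j\in Z}\frac{\tanh(\pi(\zeta-j)/4Y)}{\tanh(\pi(iY-j)/4Y)}.$$
It converges locally uniformly for $|\Im\zeta|<2Y$ and vanishes on $Z$. It satisfies $|B|\le1$ in the strip and $B(iY)=1$. Put $\kappa(t)=\sum_{j\in Z}K_Y(t-j)$. Since $(\log\tanh z)'=2/\sinh2z$, we have $(B'/B)(t+iY)=-2\pi i\,\kappa(t)$, that is,
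$$B(t+iY)=e\Big(-\int_0^t\kappa\Big).$$
We also have $\kappa(0)\le s$ and $|\kappa'|\le C/Y$ with an absolute constant $C$. Define
$$\Psi(\zeta)=B(\zeta)\,e\big(\kappa(0)(\zeta-iY)\big)\,\hat\psi(\zeta-iY).$$

On the upper edge of the strip,
$$|\Psi(t+iY)-\hat\psi(t)|\le\min(2,\pi Ct^2/Y)\,|\hat\psi(t)|,$$
and the right-hand side tends to $0$ in $L^2$. On the lower edge, $\Psi/B$ is the Fourier transform of $e^{-4\pi Yx}\psi(x+\kappa(0))$. Its norm is at most $e^{-4\pi Y(s'-s)}\|\psi\|_2$.

The $L^2$ norms of $\Psi$ on the intermediate lines are bounded. By the Paley–Wiener theorem, $\Psi=\hat f$, where $e^{2\pi Yx}f-\psi$ and $e^{-2\pi Yx}f$ tend to $0$ in $L^2(\mathbb R)$, uniformly in $Z$. The same is then true of $r=e^{2\pi Y|x|}f-\psi$.

Put $\varphi_Z(x)=\sum_nf(x+n)$, so that $\hat\varphi_Z(j)=\Psi(j)=0$ on $Z$. For $|x|\le1/2$ and $n\ne0$, we have $|x+n|-|x|\ge|n|-1$. The weighted term of index $n$ is thus bounded by $e^{-2\pi Y(|n|-1)}|r(x+n)|$. Summing over $n$ proves the estimate. The formulas show that $\varphi_Z$ is a Borel function of $Z$.

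**Proposition 4.1.** *Let $V$ be a symmetric Borel set, $a_n\in G$ and $Y_n\to\infty$. Suppose that*
$$f_n(g)=2\sum_{j\in\mathbb Z}K_{Y_n}(j)\,\mathbf 1_V(g+ja_n)$$
*converges in measure to an even function $f$. Then*

$$b(V)\le\int_0^1b(\{f\ge s\})\,ds. \tag{4.1}$$

Fix a large integer $M$. For $0\le i\le M-3$, choose a real signal $u_i$ avoiding $V_i=\{f\ge i/M\}$, with $\mathbb P(u_i\le0)<b(V_i)+1/M$. We realize these signals on a common product space $\Omega$. Let $\psi_i$ be the indicator function of
$$\{x\in\mathbb T;\ (i+2)/M\le2\|x\|<(i+3)/M\}.$$

Put $Z_g=\{j;\ g+ja_n\in V\}$. If $f_n(g)\le(i+1)/M$, let $\varphi_{i,g}$ be the function which Lemma 4.1 associates with $\psi_i$, $Y_n$ and $Z_g$. Otherwise put $\varphi_{i,g}=0$. The measure $\mu_{u_i}$ is absolutely continuous and is carried by $\{f<i/M\}$. So the set where the second case occurs has $\mu_{u_i}$-measure tending to $0$.

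Let $\Gamma$ act on $\Omega\times\mathbb T$ by $(\omega,x)\mapsto(T_\chi\omega,\,x+\chi(a_n))$. With $\Phi_{ij}(g)=\hat\varphi_{i,g}(j)$, define
$$h_i(\omega,x)=\sum_{j\in\mathbb Z}\big(\Phi_{ij}(T)u_i\big)(\omega)\,e(jx).$$
The spectral measure of the $j$-th term is $|\Phi_{ij}|^2\mu_{u_i}$ translated by $ja_n$. Since $\Phi_{ij}(g)=0$ when $g+ja_n\in V$, the signal $h_i$ avoids $V$. By the spectral theorem,
$$\big\|e^{2\pi Y_n\|x\|}h_i-u_i\psi_i\big\|_2^2=\int_G\big\|e^{2\pi Y_n\|x\|}\varphi_{i,g}-\psi_i\big\|_2^2\,d\mu_{u_i}(g)\longrightarrow0.$$
The weight does not change the sign of $\Re\sum_ih_i$. Hence
$$b(V)\le\mathbb P\Big(\sum_iu_i\psi_i\le0\Big)\le\frac3M+\frac1M\sum_ib(V_i).$$
The integrand in (4.1) is monotone, so letting $M\to\infty$ ends the proof.

**Definition 4.1.** *A proper set $V$ is extremal if $b(V)=|V|/2$.*

In (4.1) the measures of the level sets have mean $|V|$. If $V$ is extremal, Proposition 3.1 leaves these sets almost no room. We use this in two ways.

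**Proposition 4.2.** *Let $V$ be extremal. Let $N$ be a closed subgroup which has a dense finitely generated subgroup, and assume that $V+N$ is proper. Let $\Phi$ be a real, continuous, $N$-invariant function. Then there is an $N$-invariant extremal set $V'\subset V+N$ with $\int_{V'}\Phi\ge\int_V\Phi$.*

Let $a$ be one of the generators and let $N_a$ be the closure of $\mathbb Za$. Take $a_n=a$ in Proposition 4.1. As $Y\to\infty$, the multiplier $2\sum_jK_Y(j)e(jt)$ tends to $1$ if $t=0$ in $\mathbb T$, and to $0$ otherwise. Hence $f(g)=|V|_{g+N_a}$.

For $s>0$, the set $V_s=\{f\ge s\}$ is compact, symmetric and contained in $V+N$, so it is proper. By (4.1) and Proposition 3.1,
$$\tfrac12|V|\le\int_0^1b(V_s)\,ds\le\tfrac12\int_0^1|V_s|\,ds=\tfrac12|V|.$$
Almost every $V_s$ is therefore extremal. The mean over $s$ of $\int_{V_s}\Phi$ is $\int_V\Phi$, so we can choose an extremal $V_s$ with $\int_{V_s}\Phi\ge\int_V\Phi$. This set is invariant under $a$ and keeps every translation invariance of $V$. Repeating the construction with the other generators proves the proposition.

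**Proposition 4.3.** *Let $V$ be extremal, let $v:\mathbb R\to G$ be a continuous homomorphism and let $\eta>0$. Assume that $V+v([-2\eta,2\eta])$ is proper. Define*
$$V^+_\eta=\{g;\ g+v(t)\in V\text{ for a set of }t\in[-\eta,\eta]\text{ of positive measure}\},$$
$$V^-_\eta=\{g;\ g+v(t)\in V\text{ for every }t\in[-\eta,\eta]\}.$$
*Then $b(V_\eta^\pm)\ge|V_\eta^\pm|/2$.*

Fix $y>0$ and take $a_n=v(y/Y_n)$ in Proposition 4.1. The $f_n$ are Riemann sums, and they converge in $L^2(G)$ to the upper semicontinuous function
$$f^y(g)=2\int_{\mathbb R}K_y(t)\,\mathbf 1_V(g+v(t))\,dt.$$
Put $\tau=e^{-\pi\eta/2y}$. The probability density $2K_y$ has mass less than $2\tau$ outside $[-\eta,\eta]$, and less than $2\tau^2$ outside $[-2\eta,2\eta]$. Consider the defect
$$\Delta(s)=\tfrac12|\{f^y\ge s\}|-b(\{f^y\ge s\}).$$
By (4.1), $\int_0^1\Delta\le0$. We always have $\Delta\ge-1$. For $s\ge2\tau^2$ the level set lies in $V+v([-2\eta,2\eta])$, so it is proper and $\Delta(s)\ge0$. It follows that $\int_{2\tau^2}^1\Delta\le2\tau^2$. Every interval of length $\tau$ in $[2\tau^2,1]$ thus contains a level $s$ with $\Delta(s)\le2\tau$.

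Choose such a level in $[2\tau,3\tau]$, let $V_y$ be the corresponding level set, and let $y\to0$. Outside $V_\eta^+$ we have $f^y<2\tau$, so $V_y\subset V^+_\eta$. If $g\in V^+_\eta$, then $g\in V^+_{\eta'}$ for some $\eta'<\eta$, which implies $f^y(g)/\tau\to\infty$. Hence $|V_y|\to|V^+_\eta|$, and
$$b(V^+_\eta)\ge b(V_y)\ge\tfrac12|V_y|-2\tau\longrightarrow\tfrac12|V^+_\eta|.$$

For $V^-_\eta$ we choose the level in $[1-3\tau,1-2\tau]$. The same estimates, applied to $1-f^y$, give $V_y\supset V^-_\eta$ and $|V_y\setminus V^-_\eta|\to0$. Lemma 2.2 (a) completes the proof.

## 5. Completion of the proof of Theorem 1.1

It remains to prove Theorem 2.1. The following lemma explains why a continuous family of windows is useful. Whenever the measure crosses a multiple of $1/p$, the inequality (3.3) turns into an exact tiling.

**Lemma 5.1.** *Let $A\subset\mathbb T$ be compact and nonempty, and put $A_\eta=A+(-\eta,\eta)$. Assume that for every rational $\eta\in(0,\eta_0)$ we have $|A_\eta|<1$ and*

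$$\#\big(A_\eta\cap(t+p^{-1}\mathbb Z)\big)\ge p|A_\eta|-1 \tag{5.1}$$

*for every prime $p\ge p_0$ and almost every $t\in\mathbb T$. Then $A=\{t;\ \|\nu t-\phi\|\le|A|/2\}$ for some integer $\nu\ge1$ and some $\phi\in\mathbb T$.*

The gaps of $A$ are the components of its complement. Let $I\subset(0,\eta_0)$ be an open interval which contains no half-length of a gap. Such intervals exist arbitrarily close to $0$. For $\eta\in I$, the gaps longer than $2\eta$ form a fixed nonempty family $(r_i,l_i)$, $1\le i\le\nu$. The complement of $A_\eta$ is the union of the arcs $[r_i+\eta,\,l_i-\eta]$. Thus $|A_\eta|$ is affine on $I$, with slope $2\nu$.

Suppose that $\eta\in I$ and that $p|A_\eta|$ is an integer $n$. For rational $\eta'$ slightly larger than $\eta$, the count in (5.1) exceeds $n-1$, so it is at least $n$. Letting $\eta'$ decrease to $\eta$, we see that the count for $A_\eta$ is at least $n$ almost everywhere. Its mean is $n$, so it is constant almost everywhere. Its jumps must cancel, which means that
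$$\{p(l_i-\eta)\}_{1\le i\le\nu}=\{p(r_i+\eta)\}_{1\le i\le\nu}$$
as multisets in $\mathbb T$.

For large $p$, this happens at two points $\eta$ and $\eta+1/(2\nu p)$ of $I$. The multiset $\{pl_i\}$ is therefore invariant under translation by $1/\nu$. As it has $\nu$ elements, $p\nu(l_i-l_j)=0$ in $\mathbb T$ for all $i,j$. Using two different primes, we get $\nu(l_i-l_j)=0$. So the $l_i$ form a coset of $\nu^{-1}\mathbb Z/\mathbb Z$, and the same holds for the $r_i$. These $\nu$ gaps are equal in length and equally spaced. Since $I$ can be taken arbitrarily close to $0$, there are no shorter gaps, and the lemma is proved.

We will also use an elementary rearrangement inequality. If $\chi$ is a character of infinite order, then $\chi(g)$ is uniformly distributed on $\mathbb T$. For $|V|=2\alpha$, it follows that

$$|\hat{\mathbf 1}_V(\chi)|\le\sigma(\alpha):=\frac{\sin2\pi\alpha}{\pi}. \tag{5.2}$$

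Equality holds only if $V=\{\|\chi-\phi\|\le\alpha\}$ almost everywhere for some $\phi$. In that case $\phi=0$ if the coefficient is positive.

*First step: each component carries an arc.* We assume that $G=\mathbb T^m\times Q$ with $Q$ finite. By Proposition 3.1, $W$ is extremal. Let $W_1$ be the sum of $W$ and a closed ball of $\mathbb T^m$ centered at $0$, so small that $W_1$ is proper and $|W_1|_{G^0}<4\alpha$. By (3.2), for large $n$ the circle $L=L^{(n)}$ satisfies $|W_1|_L<\min(1,4\alpha)$.

Fix such an $n$ and put $v=v_n$. Choose $\eta_0>0$ with $W+v([-2\eta_0,2\eta_0])\subset W_1$. For $\eta<\eta_0$, the set $W^+_\eta$ lies in $W_1$ and contains almost all of $W$. By Propositions 4.3 and 3.2, it satisfies (3.3), with $p_0$ independent of $\eta$.

Let $A^g$ be the support of Lebesgue measure restricted to $\{t\in\mathbb T;\ g+v(t)\in W\}$. The corresponding slice of $W^+_\eta$ is exactly $A^g_\eta$. By Fubini's theorem, for almost every $g$, all rational $\eta<\eta_0$ and all primes $p\ge p_0$,
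$$\#\big(A^g_\eta\cap(t+p^{-1}\mathbb Z)\big)\ge p|W^+_\eta|-1\quad\text{for almost every }t.$$
Integrating in $t$ and letting $p\to\infty$ gives $|A_\eta^g|\ge|W^+_\eta|$. Both sides have the same mean in $g$, so
$$|A^g_\eta|=|W^+_\eta|\in[2\alpha,1)$$
for almost every $g$. Letting $\eta\to0$, we see that $|A^g|$ is almost everywhere constant, hence equal to $2\alpha$.

Lemma 5.1 now applies to almost every $A^g$. The integer $\nu$ does not depend on $g$, because $|W^+_\eta|=2\alpha+2\nu\eta$. Call it $\nu_n$. For almost every $g$ we have obtained

$$\Big|\int_{\mathbb T}\mathbf 1_W(g+v_n(t))\,e(-\nu_nt)\,dt\Big|=\sigma(\alpha). \tag{5.3}$$

For $c\in Q$, let $W_c=\{\theta\in\mathbb T^m;\ (\theta,c)\in W\}$. Each $W_c$ has measure $2\alpha$, since almost all its slices do. For $\lambda\in\mathbb Z^m$ put
$$\mathcal E(\lambda)=\frac1{\#Q}\sum_{c\in Q}|\hat{\mathbf 1}_{W_c}(\lambda)|^2.$$
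This sequence is summable. By (5.3) and Parseval's identity, its sum over the set
$$\{\lambda;\ \lambda\cdot(1,n,\dots,n^{m-1})=\nu_n\}$$
equals $\sigma(\alpha)^2$. This set does not contain $0$. For large $n$ it contains at most one point of any given finite set. Letting $n\to\infty$, we find a $\lambda\ne0$ with $\mathcal E(\lambda)\ge\sigma(\alpha)^2$. By (5.2) there are numbers $\phi(c)\in\mathbb T$ such that

$$W_c=\{\theta;\ \|\lambda\cdot\theta-\phi(c)\|\le\alpha\}\quad\text{almost everywhere.} \tag{5.4}$$

The symmetry of $W$ gives $\phi(-c)=-\phi(c)$. If $\phi(0)=1/2$, then Lemma 2.2 (c) gives $b(W)=0$, which is excluded. Hence $\phi(0)=0$. This proves Theorem 2.1 for tori.

*Second step: the arcs fit together.* We show that $\phi$ is a character of $Q$. In $\mathbb T\times Q$, consider the sets
$$W(a)=\{(t,c);\ \|t-\phi(c)\|\le a\}.$$
By (5.4), Lemma 2.2 (b) and Proposition 3.1, $W(\alpha)$ is extremal. If $W(a)$ is extremal and $\eta<\min(a,(1-2a)/4)$, then Proposition 4.3 shows that $W(a)^-_\eta=W(a-\eta)$ is extremal. After finitely many steps we reach an extremal $W(a)$ with $0<2a\,\#Q<1$.

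Let $\psi$ be a character of $Q$. Put $\chi_\psi(t,c)=t-\psi(c)$ and $N=\ker\chi_\psi$. This subgroup has $\#Q$ elements, and $W(a)+N$ is the preimage of a compact subset of $\mathbb T$ of measure less than $1$. So it is proper. We apply Proposition 4.2 with $\Phi=-\cos2\pi\chi_\psi$, and pass to the quotient by $N$ using Lemma 2.2 (b). We obtain an extremal set $V\subset\mathbb T$ with
$$\int_{W(a)}\cos2\pi\chi_\psi\ \ge\ \int_V\cos2\pi t\,dt.$$
By the first step, $V$ is a null set or has the form $\{\|\nu t\|\le a'\}$ almost everywhere. In both cases the right-hand side is nonnegative. Since $\phi$ is odd, the left-hand side equals $\sigma(a)\,c_\psi$, where
$$c_\psi=\frac1{\#Q}\sum_{c\in Q}e(\phi(c)-\psi(c)).$$

Thus all the Fourier coefficients $c_\psi$ of $e(\phi)$ are nonnegative. Their sum is $e(\phi(0))=1$, and the sum of their squares is also $1$. One of them therefore equals $1$, which means $\phi=\psi$. This proves Theorem 2.1 for $\mathbb T^m\times Q$, with $\chi(\theta,c)=\lambda\cdot\theta-\psi(c)$.

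*Third step: general groups.* Let $N$ be a small subgroup, the annihilator of a finitely generated $\Gamma'\subset\Gamma$. We first check that $N$ has a dense finitely generated subgroup. View $\Gamma$ inside $\mathbb T^d$, as in Section 2. Then $\hat N=\Gamma/\Gamma'$ embeds in $\mathbb T^d/\Gamma'$, which is the quotient of $\mathbb R^d$ by a subgroup isomorphic to some $\mathbb Z^r$. Choosing a basis of $\mathbb R^d$ over $\mathbb Q$, we see that this quotient is isomorphic to $\mathbb T^r$ as an abstract group. By duality, $\mathbb Z^r$ maps densely into $N$.

For $N$ small enough, $W+N$ is proper and $|W+N|_{G^0}<4\alpha$. Proposition 4.2 with $\Phi=1$ gives an $N$-invariant extremal set $V_N\subset W+N$ with $|V_N|\ge2\alpha$. It satisfies
$$|V_N\,\triangle\,W|\le2\,|(W+N)\setminus W|\longrightarrow0.$$
By Lemma 2.2 (b), its image in $G/N$ fulfils the hypotheses of Theorem 2.1. The first two steps give a character $\chi_N$ of infinite order with $\hat{\mathbf 1}_{V_N}(\chi_N)=\sigma(|V_N|/2)$. Hence $\hat{\mathbf 1}_W(\chi_N)\to\sigma(\alpha)>0$.

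By Bessel's inequality, the $\chi_N$ take only finitely many values. One of them satisfies $\hat{\mathbf 1}_W(\chi)=\sigma(\alpha)$. The case of equality in (5.2) completes the proofs of Theorems 2.1 and 1.1.

## 6. Counterexamples

We first show that the deformation of Section 4 could not have been omitted.

**Lemma 6.1.** *The window $W=[-1/4,1/4]\cup[5/12,7/12]\subset\mathbb T$ satisfies (3.3) for every prime $p\ge5$.*

As a function of $pg$, the count in (3.3) jumps up by $1$ at $-3p/12$ and $5p/12$. It jumps down by $1$ at $3p/12$ and $7p/12$. Checking the cases $p\equiv\pm1,\pm5 \pmod{12}$ shows that these two pairs always alternate on the circle. The count thus takes two consecutive values almost everywhere, and its mean is $p|W|$. This proves the lemma. The alternation is an instance of the interlacing condition of F. Beukers and G. Heckman for algebraic hypergeometric functions [3]. Nevertheless Theorem 1.1 gives $\beta(\Lambda_W)<1/3$.

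We now prove Theorem 1.2. We use Beurling's gap theorem [10, Chapter VII A]. It says that a finite complex measure on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and if it has no mass on disjoint intervals $(a_n,b_n)$ with $0<a_n\to\infty$ and $\sum((b_n-a_n)/a_n)^2=\infty$.

For $n\ge1$, let $J_n=[2^n,2^n+\ell_n)$, and let $r_n\in\{1,\dots,q-1\}$ be congruent to $n$ modulo $q-1$. Put
$$\Lambda'=\bigcup_{n\ge1}\big(J_n\cap(q\mathbb Z+r_n)\big),\qquad\Lambda=q\mathbb Z\cup\Lambda'\cup(-\Lambda').$$
For (a) we take $\ell_n=2^n$, and $\Lambda$ has uniform density $2/q$. For (b) we take $\ell_n=2^n/\sqrt n$, and $\Lambda$ has natural density $1/q$.

Let $F$ and $u$ be as in Definition 1.1, with $F$ supported by a compact set $K$ of measure less than $1/q$. The function $h=u-F$ is nonnegative outside $K$. Since $q\mathbb Z\subset\Lambda$, it satisfies $\sum_{j=0}^{q-1}h(x+j/q)=0$. Hence $h$ vanishes outside the compact set $K+q^{-1}\mathbb Z$, whose measure is less than $1$. The same is true of
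$$h_r(x)=\frac1q\sum_{j=0}^{q-1}e(-rj/q)\,h(x+j/q),\qquad1\le r\le q-1.$$
The spectrum of $h_r$ lies in $q\mathbb Z+r$ and misses $\Lambda$, so it misses every $J_n$ with $r_n=r$. The sum of $(\ell_n/2^n)^2$ over these $n$ diverges. After convolution with a narrow smooth bump, $h_r$ has summable Fourier coefficients and still vanishes on an arc. The gap theorem gives $h_r=0$. Thus $h=0$ and $\beta(\Lambda)\ge1/q$.

In case (a), Lemma 2.1 gives the reverse inequality. A simple quasicrystal meets every residue class modulo $q$ in every sufficiently long interval, whereas $\Lambda\cap J_n$ meets only two classes. Since $q\ge3$, this ends the proof of Theorem 1.2.

Three questions are left open. We do not know whether (1.2) can be dropped when $G$ has infinitely many components. Our proof gives no lower bound for $\alpha-\beta(\Lambda_W)$ in terms of the distance from $W$ to the arcs. Finally, the sets of Theorem 1.2 owe their uniqueness property to long gaps. It is natural to ask whether, among all universal sampling sets of density $2\alpha$, those with threshold $\alpha$ must agree with a simple quasicrystal up to density zero.

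## References

[1] AGORA, E., ANTEZANA, J., CABRELLI, C. AND MATEI, B.: Existence of quasicrystals and universal stable sampling and interpolation in LCA groups. *Trans. Amer. Math. Soc.* **372** (2019), 4647–4674.

[2] BERTOLINI, S., FLORIT-SIMON, E., LIEHR, L. AND TAYLOR, M. A.: Universal completeness of exponentials. Preprint, arXiv:2609.20805, 2026.

[3] BEUKERS, F. AND HECKMAN, G.: Monodromy for the hypergeometric function ${}_nF_{n-1}$. *Invent. Math.* **95** (1989), 325–354.

[4] BEURLING, A.: Interpolation for an interval on $\mathbb R$. In *The Collected Works of Arne Beurling*, Vol. 2, 351–365. Birkhäuser, 1989.

[5] CHRIST, M. AND ILIOPOULOU, M.: Inequalities of Riesz–Sobolev type for compact connected abelian groups. *Amer. J. Math.* **144** (2022), 1367–1435.

[6] DONOHO, D. L. AND TANNER, J.: Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proc. Natl. Acad. Sci. USA* **102** (2005), 9446–9451.

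[7] EREMENKO, A. AND NOVIKOV, D.: Oscillation of Fourier integrals with a spectral gap. *J. Math. Pures Appl.* **83** (2004), 313–365.

[8] GREPSTAD, S. AND LEV, N.: Universal sampling, quasicrystals and bounded remainder sets. *C. R. Math. Acad. Sci. Paris* **352** (2014), 633–638.

[9] KNESER, M.: Summenmengen in lokalkompakten abelschen Gruppen. *Math. Z.* **66** (1956), 88–110.

[10] KOOSIS, P.: *The logarithmic integral I*. Cambridge University Press, 1988.

[11] KOZMA, G. AND ORAVECZ, F.: On the gaps between zeros of trigonometric polynomials. *Real Anal. Exchange* **28** (2002/03), 447–454.

[12] MATEI, B. AND MEYER, Y.: A variant of compressed sensing. *Rev. Mat. Iberoam.* **25** (2009), 669–692.

[13] MATEI, B. AND MEYER, Y.: Simple quasicrystals are sets of stable sampling. *Complex Var. Elliptic Equ.* **55** (2010), 947–964.

[14] ORNSTEIN, D. S. AND WEISS, B.: Entropy and isomorphism theorems for actions of amenable groups. *J. Analyse Math.* **48** (1987), 1–141.

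[15] RICHARD, C. AND SCHUMACHER, C.: On sampling and interpolation by model sets. *J. Fourier Anal. Appl.* **26** (2020); arXiv:1809.10750.

[16] SHEMER, I.: Neighborly polytopes. *Israel J. Math.* **43** (1982), 291–314.

[17] TAO, T.: An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.* **12** (2005), 121–127.
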